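# SPAM-robust learnability beyond the Markov approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect single-qubit gates and unknown state preparation and measurement (SPAM) errors, a general channel or Lindbladian on $n$ qubits is learnable only up to a gauge with $2^n-1$ parameters. We show that this freedom disappears once the noise is described by a Hamiltonian coupling to its environment. We consider $n\ge3$ interacting qubits and an unknown ergodic environment of finite or infinite dimension, with bounded couplings that are analytic in time, and prove a dichotomy. Either the qubits and environment form a free-fermion model, or single-qubit Clifford pulses determine every multi-time correlation function of the environment, up to one global spin reversal. In the second case all noise channels and the full non-Markovian process are learnable. Under thermal single-qubit noise, so are the preparation and measurement errors separately. The free-fermion exception does occur. Finally, we give a protocol that separates preparation from measurement errors, and show how the gauge returns when pulses are slow. For two qubits with interaction $J$, coupling norm $g$ and pulse spacing $\delta$, the worst-case ambiguity is $\Theta(g^2\delta/J)$.

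## I. Introduction

Calibrating a quantum device requires knowing where its errors occur. Every experiment combines preparation, dynamics and measurement, and an error can often be moved from one of them to another without changing any outcome probability [1, 2]. This gauge freedom survives perfect single-qubit control. It makes some Pauli fidelities of an entangling gate unlearnable, and it prevents the separation of preparation errors from readout errors [3, 4].

Xu, Liu and Chen [5] recently characterized the resulting limits for general channels and Lindbladians. They found one gauge parameter for each nonempty set of qubits. They also found that for a Hamiltonian acting on the qubits alone, the ambiguity in the coefficients shrinks to signs. Their guiding question was which physical structures restrict the gauge.

The Hamiltonian result seems to say little about decoherence. However, decoherence itself comes from Hamiltonian evolution of the qubits together with an environment. A Lindbladian is obtained by letting the correlation time of that environment tend to zero. One can therefore ask whether the gauge is present before this limit is taken. Including the environment restores unitarity, but it also adds infinitely many unknowns that can be neither controlled nor measured.

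In this work, we show that the gauge is absent for every connected system of at least three qubits with a regular ergodic environment, unless the system is a free-fermion model. Single-qubit pulses then determine the noise channels, and they also determine the environment itself. The reason is that Hamiltonian structure allows the experimenter to simulate ideal multiqubit operations in postprocessing, although no such operation is trusted.

Section II summarizes the results, and Secs. III and IV give prior work and definitions. Section V studies the operators generated by the dynamics, and Sec. VI proves the learnability theorems. Section VII treats free fermions, Sec. VIII gives the protocol and the role of pulse spacing, and Sec. IX lists open questions.

## II. Summary of results

We consider the Hamiltonian
$$H=I\otimes H_E+V,\qquad V=\sum_{P\ne I}P\otimes B_P, \tag{1}$$
where $P$ runs over $n$-qubit Pauli operators. The environment's Hilbert space, $H_E$ and the couplings $B_P$ are all unknown. The Hamiltonian of the qubits is contained in the scalar parts of the $B_P$. Write $B_P(t)=e^{iH_Et}B_Pe^{-iH_Et}$.

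**Learning the environment.** One ambiguity is unavoidable. Reversing every spin is an antiunitary operation that commutes with single-qubit gates, so it never changes the data. Our main result is that nothing else about the noise is hidden.

**Theorems 1 and 3 (informal).** *For $n\ge3$ connected qubits and a regular ergodic environment in the state $\sigma$, either Eq. (1) is a free-fermion model, or the data determine all correlation functions*
$$\operatorname{Tr}\big[\sigma B_{P_1}(t_1)\cdots B_{P_k}(t_k)\big]$$
*up to spin reversal. In the second case, if the environment has a nonzero linear response to some single-qubit coupling, the prepared states and the measurement are determined as well.*

No controllability assumption or dimension bound is needed, and the qubits may interact only through the environment. Theorem 2 treats initial states that are correlated with the environment. Section VII gives free-fermion devices that retain a continuous gauge.

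**Protocol and pulse spacing.** The preceding statements concern exact data. For finite data we give a protocol that measures the gauge parameters by comparing a Pauli transfer with its reverse. Its bias vanishes linearly with the pulse spacing, and no protocol can do better.

**Theorem 4 (informal).** *Suppose two qubits have mean interaction at least $J$, $\|V\|\le g$, and pulses are allowed at multiples of $\delta$. Then the worst-case ambiguity in the ratio of the two-qubit and one-qubit gauge parameters is $\Theta(g^2\delta/J)$.*

## III. Prior works

The gauge under perfect single-qubit control was characterized for Pauli noise in Refs. [3, 4], for general channels and generators in Ref. [5], and for local Lindbladians in Ref. [6]. All these models are Markovian. The gauge can be fixed by trusting or separately bounding the errors of entangling gates [7], or by assuming a symmetry between Pauli fidelities [8]. Malekakhlagh et al. [9] derived that symmetry to first order for restricted types of dissipation. Our protocol uses a symmetry of the same kind, with a nonperturbative bound that holds for every type of coupling.

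Burgarth and Yuasa [10] studied the identification of finite-dimensional, fully controllable closed systems with unknown SPAM. This followed work on spin networks by Albertini and D'Alessandro [11], in which a global sign ambiguity already appears. Owari et al. [12] identified a finite environment using trusted operations on a probe. Our theorems allow infinite environments and untrusted SPAM together, and they replace controllability by a classification of the exceptions.

Noise spectroscopy [13, 14] and non-Markovian noise learning [15] estimate environment correlations in specified models. Unitary controls directly give only a restricted part of a multi-time process [16]. Theorem 1 recovers all of it.

Our proofs use several known ideas. These are dynamical decoupling [17], Hamiltonian reshaping [18], and the expansion of correlations into commutators and anticommutators [19]. Kato, Owari and Maruyama [20] observed that probe control generates a Jordan algebra of environment operators, and found spin factors in their finite-dimensional classification. The special role of odd-weight Pauli operators appears in Ref. [21], and the Majorana representation of Sec. VII is that of Ref. [22].

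## IV. Preliminaries

### A. Pauli patterns

The *pattern* $\mathrm{pt}(P)\subseteq[n]$ of a Pauli operator is its support, and $|P|$ is its weight. Its *parity* is $|P|$ modulo 2. Let $\mathcal E_{Q'Q}$ be the superoperator that sends $Q$ to $Q'$ and annihilates all other Pauli operators. It acts as the identity on the environment.

The Pauli operators of each pattern span an irreducible representation of the local Clifford group, and different patterns give inequivalent representations [5]. Hence the local Clifford channels span exactly the maps $\mathcal E_{Q'Q}$ with $\mathrm{pt}(Q')=\mathrm{pt}(Q)$. We call these maps *local units*. A local unit can be inserted anywhere in an experiment by taking a fixed linear combination of experiments.

### B. Devices

A *device* consists of a Hamiltonian (1), with $H_E$ self-adjoint and each $B_P$ bounded and self-adjoint, together with its preparations and measurement effects. We make two assumptions.

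- **Assumption 1.** Perfect instantaneous single-qubit Clifford gates can be applied at any times.
- **Assumption 2.** Each preparation setting gives a fixed unknown state $\rho$ of qubits and environment. Each measurement outcome has a fixed unknown effect $M$ on the qubits. Put
$$r_Q=\operatorname{Tr}[(Q\otimes I)\rho],\qquad m_Q=2^{-n}\operatorname{Tr}[MQ].$$
For every pattern, some $r_Q$ and some $m_{Q'}$ with that pattern are nonzero, for some settings.

We suppress the labels of the settings. The preparations are *product* if all have the form $\rho_S\otimes\sigma$ with a common environment state $\sigma$. This is the case in which each pulse sequence has a well-defined channel on the qubits, and it corresponds to the SPAM model of Ref. [5].

Two devices are *indistinguishable* if they give the same probabilities for all settings and pulse sequences. Their environments may differ. Primes denote quantities of the second device.

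A device is *regular* if each map $t\mapsto B_P(t)$ is real-analytic in operator norm. This covers all finite environments, fermionic baths of finite bandwidth, and local couplings to infinite spin lattices with bounded finite-range interactions [23, Thm. 6.2.4].

Let $\mathcal M$ be the von Neumann algebra generated by all $B_P(t)$. A device is *ergodic* if $0$ and $I$ are the only central projections of $\mathcal M$ that commute with all $e^{iH_Et}$. In words, the environment has no classical label that stays frozen forever. This holds if $\mathcal M$ is a factor, or if $H_E$ and the $B_P$ act irreducibly.

### C. Spin reversal

Let $\Theta$ be complex conjugation in a fixed product basis, followed by $Y^{\otimes n}\otimes I$. It commutes with each single-qubit gate up to a phase. The *spin reversal* of a device has Hamiltonian $-\Theta H\Theta^{-1}$, states $\Theta\rho\Theta^{-1}$ and effects $\Theta M\Theta^{-1}$. It is indistinguishable from the original device.

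Define
$$a_P(t)=\begin{cases}B_P(t),&|P|\text{ odd},\\ iB_P(t),&|P|\text{ even}.\end{cases}$$
Spin reversal replaces each $a_P(t)$ by its complex conjugate. Let $\mathcal F$ be the algebra of noncommutative polynomials with real coefficients in the symbols $a_P(t)$. Every device evaluates these polynomials as operators. For $F\in\mathcal F$ put
$$\omega_Q(F)=\operatorname{Tr}[(Q\otimes F)\rho].$$
For the reversed device,
$$\omega^{\rm rev}_Q(F)=(-1)^{|Q|}\,\overline{\omega_Q(F)}. \tag{2}$$
We also write $\sigma(F)=\operatorname{Tr}[\sigma F]$.

## V. Structure of the generated dynamics

Let $\mathfrak g$ be the ultraweakly closed real span of all nested commutators $i[\cdot,\cdot]$ of the operators $P\otimes B_P(t)$ and the single-qubit Pauli operators, including these generators themselves. It is a Lie algebra, since multiplication is separately ultraweakly continuous.

This algebra is invariant under single-qubit rotations, and hence under local units. Therefore
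$$\mathfrak g=\bigoplus_P P\otimes\mathcal A_{\mathrm{pt}(P)},$$
where each $\mathcal A_u$ is an ultraweakly closed real space of self-adjoint elements of $\mathcal M$.

**Definition 1.** A pattern $u$ is *active* if $\mathcal A_u\neq0$. A device is *connected* if the qubits cannot be split into two nonempty groups so that every active pattern lies in one group. It is *spreading* if some active pattern has at least three qubits.

Let $A\in\mathcal A_u$, $B\in\mathcal A_v$ and $y\subseteq u\cap v$. Choose Pauli operators $P,Q$ with patterns $u,v$ that differ on $y$ and agree on the rest of $u\cap v$. Computing $i[P\otimes A,Q\otimes B]$ gives
$$\mathcal A_{(u\triangle v)\cup y}\ \ni\ \begin{cases}\{A,B\},&|y|\text{ odd},\\ i[A,B],&|y|\text{ even}.\end{cases} \tag{3}$$

For example, suppose $n\ge3$ and the qubits have direct two-body interactions on a connected graph, each with a positive or negative definite $B_P$. Then the device is connected and spreading, whatever other couplings are present.

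Equation (3) has two immediate consequences for $B\in\mathcal A_u$ with $u\ne\varnothing$. First, $B^2\in\mathcal A_y$ for every $y\subseteq u$ of odd size. Second, $\{\mathcal A_{\{q\}},\mathcal A_u\}\subseteq\mathcal A_u$ for $q\in u$. Thus $\mathcal A_u$ contains all odd powers of $B$, and by closure it contains $\operatorname{sgn}B$.

The next lemma shows that the part of the environment on which a set of qubits is coupled cannot be changed by the dynamics.

**Lemma 1 (Support projections).** *For a nonempty $x\subseteq[n]$, let $e_x$ project onto the orthogonal complement of the common kernel of all $\mathcal A_w$ with $w\supseteq x$. Then $e_x\in\mathcal A_y$ for every $y\subseteq x$ of odd size. Moreover, $e_x$ is central in $\mathcal M$ and commutes with all $e^{iH_Et}$.*

*Proof.* For odd $|y|$, Eq. (3) shows that $\mathcal A_y$ is closed under anticommutators. Take finitely many $B_j\in\mathcal A_{w_j}$ with $w_j\supseteq x$, and let $C=\sum_jB_j^2\in\mathcal A_y$. Each $C^{1/k}$ is a norm limit of polynomials in $C$ without constant term, so it lies in $\mathcal A_y$. Letting $k\to\infty$ shows that the support projection of $C$ lies in $\mathcal A_y$. These projections increase to $e_x$, so $e_x\in\mathcal A_y$.

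We show that $e_x$ commutes with each $B\in\mathcal A_v$ by induction on $|x\setminus v|$. If $x\subseteq v$, then $e_xB=B=Be_x$. Otherwise pick $q\in x\setminus v$. Since $e_x\in\mathcal A_{\{q\}}$, Eq. (3) gives $i[e_x,B]\in\mathcal A_{v\cup\{q\}}$. By induction $[e_x,[e_x,B]]=0$. Every projection $e$ satisfies $[e,[e,[e,B]]]=[e,B]$, so $[e_x,B]=0$.

Finally, time translation permutes the generators of $\mathfrak g$. It therefore preserves each $\mathcal A_w$ and fixes $e_x$. ∎

**Lemma 2.** *In an ergodic, connected and spreading device, $e_x=I$ for every set $x$ of three qubits.*

*Proof.* Call a triple *covered* if it lies in an active pattern. By Lemma 1 and ergodicity, a covered triple $x$ has $e_x=I\in\mathcal A_x$. Let $C$ be a maximal set of at least three qubits whose triples are all covered. Such a set exists because the device is spreading.

Suppose $C\ne[n]$. By connectedness, some active $u$ contains a qubit $i\in C$ and a qubit $j\notin C$. Let $x\subseteq C$ be a triple containing $i$, and apply Eq. (3) to $I\in\mathcal A_x$ and a nonzero element of $\mathcal A_u$.

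If $|u\cap x|$ is odd, the choice $y=u\cap x$ shows that $u\cup x$ is active. Otherwise write $u\cap x=\{i,k\}$ and $x=\{i,k,l\}$. The choices $y=\{i\}$ and $y=\{k\}$ cover $\{i,l,j\}$ and $\{k,l,j\}$, while $u$ covers $\{i,k,j\}$.

In both cases all triples of $x\cup\{j\}$ are covered. Every pair in $C$ lies in such an $x$, so all triples of $C\cup\{j\}$ are covered. This contradicts maximality. ∎

Thus $\mathfrak g$ contains $P\otimes I$ for every Pauli operator of weight three. These are multiqubit generators that do not act on the environment.

## VI. Learning the environment

### A. From pulses to ideal multiqubit operations

Fix two indistinguishable regular devices. Combine them by taking the direct sum of their environments, with Hamiltonian $H\oplus H'$. Tildes denote objects of this combined system. For corresponding settings put
$$\tilde\rho=\rho\oplus\rho',\qquad \tilde M=(M\otimes I)\oplus(-M'\otimes I).$$
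Indistinguishability says that $\tilde M$ has zero expectation on $\tilde\rho$ after every pulse sequence.

The common kernel in Lemma 1 can be computed from the coefficients of finite nested commutators, and these are direct sums. Hence
$$\tilde e_x=e_x\oplus e'_x. \tag{4}$$

Let $\mathfrak A$ be the complex algebra of superoperators generated by the local units and the maps $\operatorname{ad}_X=[X,\cdot]$ with $X\in\tilde{\mathfrak g}$.

**Lemma 3.** *$\operatorname{Tr}[\tilde M\,\mathcal K(\tilde\rho)]=0$ for every $\mathcal K\in\mathfrak A$.*

*Proof.* Work in the interaction picture of $\tilde H_E$, which leaves $\tilde M$ and the pulses unchanged. The Hamiltonian is then $\tilde V(t)$.

We can switch it off on any interval. To do so, cycle through conjugation by all $4^n$ Pauli operators $R$, each for a time $\tau$. Since $\sum_RR\tilde V(t)R=0$ and $\tilde V$ is locally Lipschitz, one cycle implements $I+O(\tau^2)$. The evolution over the interval therefore tends to $I$ in norm as $\tau\to0$.

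Fix $0<t_1<\dots<t_k$. Leave the Hamiltonian on only during the intervals $[t_j,t_j+h_j]$, and differentiate once in each $h_j$ at zero. This gives
$$\operatorname{Tr}\big[\tilde M\,\mathcal C_k\operatorname{ad}_{\tilde V(t_k)}\cdots\mathcal C_1\operatorname{ad}_{\tilde V(t_1)}\mathcal C_0(\tilde\rho)\big]=0$$
for all linear combinations $\mathcal C_j$ of local units. The left side is real-analytic in $(t_1,\dots,t_k)$, so it vanishes for all real times.

Each $P\otimes\tilde B_P(t)$ is a linear combination of Pauli conjugates of $\tilde V(t)$. The commutator with a single-qubit Pauli operator is a combination of local units. The identity therefore holds with each $\tilde V(t_j)$ replaced by any generator of $\tilde{\mathfrak g}$. It extends to nested commutators because $\operatorname{ad}_{[X,Y]}=[\operatorname{ad}_X,\operatorname{ad}_Y]$.

Finally, $\tilde\rho$ is trace class, so the expression is ultraweakly continuous in each inserted operator separately. Taking limits one operator at a time proves the claim. ∎

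**Lemma 4 (Virtual multiqubit control).** *Suppose $n\ge3$ and $\tilde e_x=I$ for every triple $x$. Then $\mathcal E_{Q'Q}\in\mathfrak A$ for all nonidentity $Q,Q'$ of equal parity.*

*Proof.* By Lemma 1, $P\otimes I\in\tilde{\mathfrak g}$ whenever $|P|=3$. If $Q$ anticommutes with $P$, then $\operatorname{ad}_{P\otimes I}$ exchanges $Q$ and $PQ$ up to nonzero factors. Placing it between local units gives all units between the two patterns, in both directions.

Choosing $P$ to overlap $Q$ on one qubit lets us add any two new qubits to a nonempty pattern, or undo this. Choosing an overlap of two qubits takes $\{i,j\}$ to $\{i,k\}$.

Every odd pattern thus reduces to a singleton, and singletons are joined through triples. Every nonempty even pattern reduces to a pair, and pairs are joined by the second move. ∎

### B. The residual gauge

Virtual control lets us select arbitrary products of coupling operators. Only two scale factors remain, one for each parity. Their indices are taken modulo 2.

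**Lemma 5.** *Suppose $n\ge2$ and the conclusion of Lemma 4 holds. There are nonzero reals $\lambda_0,\lambda_1$ such that, for all settings, all $Q\ne I$ of parity $p$, and all $F\in\mathcal F$,*
$$m'_Q=m_Q/\lambda_p,\qquad \omega'_Q(F)=\lambda_p\operatorname{Re}\omega_Q(F)+i\lambda_{p+1}\operatorname{Im}\omega_Q(F). \tag{5}$$
*The second identity also holds for $Q=I$ and $p=0$ when $F$ is a commutator.*

*Proof.* For $a=a_P(t)$ and $\chi=\pm1$, define the *step* $\mathcal S(Y)=aY-\chi Ya$ on environment operators. If $PQ=\chi QP$, then
$$[P\otimes a,\,Q\otimes Y]=PQ\otimes\mathcal S(Y). \tag{6}$$

Call the step *odd* if $|P|$ is odd and $\chi=1$, or if $|P|$ is even and $\chi=-1$. Call it *even* otherwise. The number of qubits on which $P$ and $Q$ anticommute is odd exactly when $\chi=-1$. It follows that $PQ$ and $Q$ have different parity exactly when the step is odd.

The even steps are $\{B,\cdot\}$ and $i[B,\cdot]$, where $B=B_P(t)$, and they preserve Hermiticity. The odd steps are $[B,\cdot]$ and $i\{B,\cdot\}$, and they exchange Hermitian and anti-Hermitian operators.

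For every $P\neq I$, every $\chi$ and either parity, there is a $Q\notin\{I,P\}$ of that parity with $PQ=\chi QP$. Up to local Cliffords and relabeling, $P$ begins with $ZI$ and has weight one, or begins with $ZZ$. The following choices on these two qubits work.

| $P$ begins with | odd, $\chi=1$ | odd, $\chi=-1$ | even, $\chi=1$ | even, $\chi=-1$ |
|---|---|---|---|---|
| $ZI$ | $IZ$ | $XI$ | $ZZ$ | $XZ$ |
| $ZZ$ | $ZI$ | $XI$ | $XX$ | $XZ$ |

Now take any string $\mathcal S_k\cdots\mathcal S_1$ with $\ell$ odd steps. Before each step, use a virtual unit to move to a suitable $Q$ from the table, and then apply Eq. (6). This shows that $\mathcal E_{Q'Q}\otimes\tilde{\mathcal S}_k\cdots\tilde{\mathcal S}_1\in\mathfrak A$ for all nonidentity $Q,Q'$ with $|Q'|\equiv|Q|+\ell$. Write $\rho_Q$ for the partial trace of $(Q\otimes I)\rho$ over the qubits. Lemma 3 gives
$$m_{Q'}\operatorname{Tr}[\mathcal S_k\cdots\mathcal S_1(\rho_Q)]=m'_{Q'}\operatorname{Tr}[\mathcal S'_k\cdots\mathcal S'_1(\rho'_Q)]. \tag{7}$$

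For $k=0$ this reads $m_{Q'}r_Q=m'_{Q'}r'_Q$, for all settings and all $Q,Q'$ of parity $p$. Some of these products are nonzero by Assumption 2. Hence $m=\lambda_pm'$ and $r'=\lambda_pr$ on that parity, with $\lambda_p\ne0$.

Left multiplication by $a$ is the average of its two steps. For a monomial $F$ of degree $k$, the number $\omega_Q(F)$ is therefore the average of $2^k$ traces of the form in Eq. (7). Since $\rho_Q$ is Hermitian, strings with even $\ell$ contribute the real part, and strings with odd $\ell$ contribute the imaginary part. This proves Eq. (5).

For $Q=I$ the same argument applies if the first step has $\chi=1$, because Eq. (6) then moves $I$ to $P$. It gives Eq. (5) for $\operatorname{Tr}(F[a,\rho_I])=\omega_I([F,a])$. Every commutator is a sum of such terms, by $[F,GK]=[FG,K]+[KF,G]$. ∎

### C. Product preparations

We can now prove the main theorem. The competing device is not assumed to be ergodic, connected or spreading.

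**Theorem 1 (Learnability of the environment).** *Consider two indistinguishable regular devices on $n\geq3$ qubits, with product preparations. Suppose the first is ergodic, connected and spreading. After replacing the second by its spin reversal if necessary, the following hold.*

*(a) For all $k$, all nonidentity $P_1,\dots,P_k$ and all real $t_1,\dots,t_k$,*
$$\operatorname{Tr}\big[\sigma'B'_{P_1}(t_1)\cdots B'_{P_k}(t_k)\big]=\operatorname{Tr}\big[\sigma B_{P_1}(t_1)\cdots B_{P_k}(t_k)\big].$$

*(b) If $\operatorname{Tr}\big(\sigma[B_P(t),B_P]\big)\ne0$ for some $t$ and some $P$ of odd weight, then $\rho'_S=\rho_S$ and $M'=M$ for all settings.*

*Proof.* Let $x$ be a triple. By Lemmas 1 and 2 and Eq. (4), $P\otimes(I\oplus e'_x)\in\tilde{\mathfrak g}$ for $P=ZZZ$ on $x$. This $P$ anticommutes with $XXX$, and their product again has pattern $x$. Apply Lemma 3 to the corresponding commutator between two local units, and also to a local unit alone. For all $Q,Q'$ of pattern $x$ we obtain
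$$m_{Q'}r_Q=m'_{Q'}r'_Q\,\sigma'(e'_x),\qquad m_{Q'}r_Q=m'_{Q'}r'_Q.$$
Hence $\sigma'(e'_x)=1$.

The projection $\prod_xe'_x$ therefore contains the support of $\sigma'$, and it commutes with the dynamics by Lemma 1. Restrict the second environment to its range. This changes neither data nor correlation functions, and Lemmas 4 and 5 now apply.

For product preparations $\omega_Q=r_Q\sigma$. Dividing Eq. (5) by $r'_Q=\lambda_pr_Q\neq0$ gives
$$\operatorname{Re}\sigma'(F)=\operatorname{Re}\sigma(F),\qquad \operatorname{Im}\sigma'(F)=\frac{\lambda_{p+1}}{\lambda_p}\operatorname{Im}\sigma(F) \tag{8}$$
for both $p=0$ and $p=1$. If $\operatorname{Im}\sigma$ vanishes on $\mathcal F$, then $\sigma'=\sigma$ on $\mathcal F$. Otherwise $\lambda_1/\lambda_0=\lambda_0/\lambda_1=\pm1$, so $\sigma'$ equals either $\sigma$ or its complex conjugate on $\mathcal F$. Spin reversal exchanges these two cases. This proves (a).

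For (b), apply Lemma 5 to the pair for which $\sigma'=\sigma$ on $\mathcal F$. The commutator $F=[a_P(t),a_P(0)]$ has a nonzero imaginary expectation. Equation (8) gives $\lambda_0=\lambda_1$, and Eq. (5) with $Q=I$ gives $\lambda_1=1$. All nonidentity components of the states and effects therefore agree. The identity components agree by normalization and by Lemma 3 applied to $\mathcal E_{II}$. ∎

The quantity in (b) is a linear response function. In a thermal state at inverse temperature $\beta>0$, the noise spectrum of $B_P$ obeys $S(-\nu)=e^{-\beta\nu}S(\nu)$. The response vanishes only if this spectrum is symmetric, and hence concentrated at zero frequency. So (b) applies whenever one qubit sees thermal noise that is not static.

**Corollary 1.** *Under the assumptions of Theorem 1, the following are determined up to one common spin reversal: the channel on the qubits implemented by every pulse sequence, and the statistics of every sequence of ideal instruments applied to a given state of the qubits.*

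*Proof.* Let $\Omega,\Omega'$ purify $\sigma,\sigma'$. By (a), the map $F\Omega\mapsto F'\Omega'$ extends to a unitary between the closed complex spans of these vectors. It intertwines $B_P(t)$ with $B'_P(t)$, and hence intertwines the interaction-picture evolutions. It also commutes with every operation on the qubits. ∎

In particular, every Pauli fidelity of an entangling gate built from this evolution is learnable, including those that are unlearnable in the model of Ref. [3].

### D. Correlated preparations

An environment that is always coupled may already be correlated with the qubits when the experiment starts. Its couplings remain learnable.

**Theorem 2.** *Consider two indistinguishable regular ergodic devices on $n\ge3$ qubits, with arbitrary initial states. Suppose the first is connected and spreading. After a spin reversal if necessary, there is a normal $*$-isomorphism $\mathcal M\to\mathcal M'$ taking each $B_P(t)$ to $B'_P(t)$.*

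*Suppose also that the spectrum of some even-weight $B_P$ is not symmetric about zero, and that $\mathcal M$ has no normal tracial state. Then $M'=M$, and the initial states agree on all operators $Q\otimes A$ with $A\in\mathcal M$.*

The first extra condition holds for a definite two-body interaction. The second holds, for example, if $\mathcal M$ is a factor of type III or $\mathrm I_\infty$.

*Proof.* For a triple $x$, ergodicity gives $e'_x\in\{0,I\}$. If $e'_x=0$, the first computation in the proof of Theorem 1 gives $m_{Q'}r_Q=0$ on the pattern $x$, contrary to Assumption 2. So Lemma 5 applies. By Eq. (2), it can be written as
$$\omega'_Q=\tfrac12(\lambda_0+\lambda_1)\,\omega_Q+\tfrac12(\lambda_0-\lambda_1)\,\omega_Q^{\rm rev},\qquad Q\ne I. \tag{9}$$

Let $\mathcal N$ be the von Neumann algebra generated by the couplings in the direct sum of three environments: the first, its reversal and the second. Equation (9) extends to an identity of normal functionals on $\mathcal N$.

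Restriction to each summand is a normal surjective homomorphism. Let $z,z^{\rm rev},z'$ be the central supports of these homomorphisms, so that $\mathcal Nz\cong\mathcal M$, and similarly for the others. These projections are invariant under time translation. By ergodicity, any two of them are equal or orthogonal.

Each functional in Eq. (9) is supported on its own projection, and some $\omega'_Q$ is nonzero. Thus $z'=z$ or $z'=z^{\rm rev}$, which gives the isomorphism. After a spin reversal we may assume $z'=z$.

Reversal negates the spectrum of an even-weight coupling, so the first extra condition gives $zz^{\rm rev}=0$. Equation (9) then forces $\lambda_0=\lambda_1=:\kappa$.

By Lemma 5, the normal Hermitian functional $\omega'_I-\kappa\omega_I$ vanishes on commutators. Uniqueness of the Jordan decomposition makes its positive and negative parts normal traces, so both are zero. Evaluating at $I$ gives $\kappa=1$, and the remaining claims follow from Eq. (5). ∎

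## VII. The free-fermion exception

It remains to identify the connected devices that are not spreading. Suppose the environment is a fixed-parity sector of a fermionic system with anticommuting self-adjoint unitaries $\eta_1,\dots,\eta_n$. The $3n$ operators
$$\gamma_q^x=X_q\otimes\eta_q,\qquad \gamma_q^y=Y_q\otimes\eta_q,\qquad \gamma_q^z=Z_q\otimes\eta_q$$
are then Majorana operators. Single-qubit Pauli operators are quadratic in them, for example $Z_q=-i\gamma_q^x\gamma_q^y$.

**Definition 2.** A device is a *free-fermion model* if, in such a representation, each $V(t)$ is quadratic in the $\gamma$'s and in further self-adjoint environment operators $\xi$. The $\xi$'s anticommute with every $\eta_q$. Their anticommutators with each other, and the coefficients of the quadratic form, lie in the center of $\mathcal M$.

Central coefficients describe classical noise. They are ordinary numbers when $\mathcal M$ is a factor.

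**Theorem 3 (Dichotomy).** *An ergodic connected device on $n\ge3$ qubits is either spreading or a free-fermion model.*

The proof is in Appendix A. The next example shows that the exception cannot be removed from Theorem 1.

**Example.** Choose $m\in\{2,3\}$ with $n+m$ odd. Let the environment carry the irreducible representation of the even algebra of Majorana operators $\eta_1,\dots,\eta_n,\xi_1,\dots,\xi_m$. With $(S_1,S_2,S_3)=(X_1,Y_1,Z_1)$, set
$$H=\sum_{j=1}^mS_j\otimes i\eta_1\xi_j+\sum_{q<n}Z_qZ_{q+1}\otimes i\eta_q\eta_{q+1},\qquad \sigma_\mu\propto I+\mu\,i\xi_1\xi_2,$$
where $0<\mu\le1$. The couplings generate a full matrix algebra, so the device is regular, ergodic and connected.

The even monomials in the $\gamma$'s and $\xi$'s form an orthogonal operator basis. For $0<\lambda<1$, multiply each monomial of degree $2k$ by $\lambda^k$. This map is self-adjoint. It commutes with the evolution and the pulses, since quadratic Hamiltonians preserve degree.

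Let $T_\lambda(Q)=\lambda^{|Q|}Q$ be depolarizing noise on every qubit. The map just defined sends $\rho_S\otimes\sigma_\mu$ to $T_\lambda\rho_S\otimes\sigma_{\lambda\mu}$, and sends $M\otimes I$ to $T_\lambda M\otimes I$. Hence the devices
$$(\rho_S,\ \sigma_\mu,\ T_\lambda M)\qquad\text{and}\qquad(T_\lambda\rho_S,\ \sigma_{\lambda\mu},\ M)$$
are indistinguishable. Their expectations of $[B_{X_1},B_{Y_1}]=2\xi_1\xi_2$ differ by the factor $\lambda$. Here a more polarized environment cannot be told apart from a better detector.

## VIII. Separating preparation and measurement errors

This section assumes product preparations and a direct interaction. Regularity and ergodicity are no longer needed.

### A. General Hamiltonian environments

Consider two indistinguishable devices. Inserting a local unit shows that $r'_Q=\lambda_ur_Q$ and $m'_Q=m_Q/\lambda_u$ for some $\lambda_u\ne0$, where $u=\mathrm{pt}(Q)$. Let $\Phi$ be the channel of a pulse sequence, with entries $\Phi_{Q'Q}=2^{-n}\operatorname{Tr}[Q'\Phi(Q)]$. Placing the sequence between local units gives
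$$\Phi'_{Q'Q}=\frac{\lambda_{\mathrm{pt}(Q')}}{\lambda_{\mathrm{pt}(Q)}}\,\Phi_{Q'Q}. \tag{10}$$
This is the gauge of Ref. [5]. The Hamiltonian argument of that paper, applied at time zero, removes most of it even for unbounded couplings such as those of a bosonic bath.

**Proposition 1.** *Allow $H$ to be any self-adjoint operator. In both devices, suppose $\psi\otimes\Omega$ lies in the domain of $H$ for all qubit states $\psi$, where $\Omega$ purifies $\sigma$. If the two-body terms of $\langle\Omega|H|\Omega\rangle$ connect all $n\ge2$ qubits, then $\lambda_u=\kappa s^{|u|}$ for all $u\ne\varnothing$, where $\kappa\ne0$ and $s=\pm1$.*

*Proof.* By the domain assumption, the channel of free evolution has derivative $-i[\langle\Omega|H|\Omega\rangle,\cdot]$ at time zero. Take a term of this mean Hamiltonian with pattern $\{i,j\}$ and coefficient $J\ne0$. Let $u$ contain $i$ but not $j$. Applying Eq. (10) in both directions between $u$ and $u\cup\{j\}$ gives
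$$J'/J=\lambda_{u\cup\{j\}}/\lambda_u=\lambda_u/\lambda_{u\cup\{j\}}=\pm1.$$
Taking $u=[n]\setminus\{j\}$ shows that all terms containing $j$ have the same sign. By connectivity all terms have one sign $s$, and every nonempty pattern can be grown to $[n]$ by these moves. ∎

The sign is spin reversal. The factor $\kappa$ is the global depolarizing parameter that persists even with perfect entangling gates [2]. It affects no Pauli fidelity.

### B. Learning protocol

Fix a Pauli operator $P$ and a Pauli operator $Q$ that anticommutes with it. Put $Q'=-iPQ$ and $g_P=\frac12\|[V,P]\|$. Evolve for $k$ periods of length $\delta$. Conjugate each period by an independent Pauli operator, drawn uniformly from those commuting with $P$. Let $\Psi$ be the averaged channel on the qubits.

**Lemma 6 (Reciprocity).** *$|\Psi_{Q'Q}+\Psi_{QQ'}|\le2k\delta^2g_P^2$.*

*Proof.* Write $U=e^{-i\delta H}$ and $U_\pm=(U\pm PUP)/2$. Duhamel's formula gives $\|U_-\|\le\delta g_P$. The sampled group contains $P$, so the cross terms between $U_+$ and $U_-$ cancel. One averaged period is therefore $\mathcal T=\mathcal T_++\mathcal T_-$, where $\mathcal T_\pm$ is the completely positive map built from the conjugates of $U_\pm$.

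The map
$$\mathcal T^k-\mathcal T_+^k=\sum_{j=1}^k\mathcal T^{k-j}\mathcal T_-\mathcal T_+^{j-1}$$
is completely positive and sends states to operators of trace at most $k\delta^2g_P^2$. It contributes at most this amount to each entry of $\Psi$.

The map $\mathcal T_+^k$ commutes with conjugation by $e^{-i\pi P/4}$, which sends $Q\mapsto Q'$ and $Q'\mapsto-Q$. Its contributions to the two entries are therefore opposite. ∎

> **Box 1: Measuring a gauge ratio by reciprocity**
>
> 1. Fix one preparation and one observable of norm at most one for each of $Q$ and $Q'$.
> 2. Using Pauli character projection [5] and no evolution, estimate $A=m_Qr_Q$ and $A'=m_{Q'}r_{Q'}$.
> 3. With the randomized evolution between two projections, estimate $W=m_{Q'}\Psi_{Q'Q}r_Q$ and $W'=m_Q\Psi_{QQ'}r_{Q'}$.
> 4. Return $|WA'/(W'A)|^{1/2}$ as the estimate of $|m_{Q'}/m_Q|$.

With exact data the output is
$$|m_{Q'}/m_Q|\cdot|\Psi_{Q'Q}/\Psi_{QQ'}|^{1/2}. \tag{11}$$
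Let $\alpha$ be the smallest of the four products $|mr|$ that occur. By Lemma 6 and Hoeffding's inequality, $N$ shots give relative error
$$O\!\left(\frac{k\delta^2g_P^2+1/(\alpha\sqrt N)}{|\Psi_{Q'Q}|}\right)$$
with probability $0.99$, whenever this expression is small. The bound involves only the couplings that anticommute with $P$, and it does not depend on the size of the environment.

For $P=ZZ$ and independent readout errors, the ratio is the readout fidelity of a single qubit.

### C. Finite pulse spacing

The linear dependence on $\delta$ is unavoidable. Let $n=2$ and $P=ZZ$. Fix $0<3J\le g$ and $\delta>0$ with $\epsilon:=g^2\delta/J\le\frac12$. Consider the devices with
$$\|V\|\le g,\qquad\Big|\frac1\delta\int_0^\delta\sigma\big(B_P(t)\big)\,dt\Big|\ge J. \tag{12}$$

**Theorem 4 (Return of the gauge).** *Allow pulses and measurements only at multiples of $\delta$.*

*(a) Any two indistinguishable devices satisfying Eq. (12) have $\big|\log|\lambda_{\{1,2\}}/\lambda_{\{q\}}|\big|\le3\epsilon$ for $q=1,2$.*

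*(b) For $\lambda=(1+\epsilon/144)^{-1}$, there are two indistinguishable devices satisfying Eq. (12) with $\lambda_u=\lambda^{|u|}$. One has perfect preparation and readout noise $T_\lambda$. The other has preparation noise $T_\lambda$ and perfect readout.*

*Proof.* For (a), take $Q=X_q$ and let $\Phi$ be the channel of one period. The first-order Dyson term contributes $\pm2\int_0^\delta\sigma(B_P(t))\,dt$ to $\Phi_{Q'Q}$ and $\Phi_{QQ'}$. The remainder contributes at most $2g^2\delta^2$ to each. Hence
$$\big|\log|\Phi_{Q'Q}/\Phi_{QQ'}|\big|\le\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$$
in both devices. By Eq. (10), the two ratios differ by the factor $(\lambda_{\{1,2\}}/\lambda_{\{q\}})^2$. This proves (a). Appendix B constructs the devices in (b). ∎

At fixed $g$, the ambiguity vanishes as $\delta\to0$. A Markov limit instead holds the dissipation rate, of order $g^2\delta$, fixed while $g$ diverges. The ambiguity then survives, in agreement with Refs. [3–6].

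## IX. Discussion and outlook

For at least three connected qubits in a regular ergodic environment, only free-fermion models can hide their noise behind unknown SPAM errors. In every other case, single-qubit pulses determine the environment up to spin reversal. The continuous gauge of Markovian models thus reflects the time resolution of an experiment, and Theorem 4 quantifies the resolution needed to remove it.

Theorems 1 and 2 are identifiability statements. They use exact data and analytic continuation, and give no sample bound for high-order correlations. A stable reconstruction of correlations of bounded order is a natural next step. Unbounded couplings are covered here only by Proposition 1, and a complete classification for one or two qubits remains open. It would also be useful to allow pulses of finite duration, and to determine which free-fermion environments retain a gauge.

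## Appendix A: Proof of the dichotomy

Suppose the device is ergodic and connected, and no active pattern has three or more qubits. Write $\mathcal A_q,\mathcal A_{qr}$ for the one- and two-qubit spaces, and $\mathcal Z$ for the center of $\mathcal M$. For distinct $q,r,s$, Eq. (3) gives three rules.

1. $\mathcal A_{qr}$ anticommutes with $\mathcal A_{rs}$.
2. If $B\in\mathcal A_{qr}$ and $C\in\mathcal A_{rs}$, then $iBC\in\mathcal A_{qs}$.
3. $\mathcal A_{qr}$ commutes with $\mathcal A_v$ for every nonempty $v$ disjoint from $\{q,r\}$.

By Lemma 1, each nonzero $\mathcal A_{qr}$ has trivial common kernel. Rule 2 and connectedness then show that every pair is active. Rule 1 gives a useful test: *an element of $\mathcal A_{qr}$ that commutes with $\mathcal A_{rs}$ is zero.*

*Two-qubit couplings.* Let $B,B'\in\mathcal A_{qr}$. By Eq. (3), $i[B,B']\in\mathcal A_{qr}$. It commutes with $\mathcal A_{rs}$, so it vanishes. Hence $D=BB'$ lies in $\mathcal A_q\cap\mathcal A_r$.

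By rules 1 and 3, $D$ commutes with every two-qubit space and with every $\mathcal A_s$ for $s\ne q,r$. For $A\in\mathcal A_q$, the operator $i[D,A]$ lies in $\mathcal A_{qr}$ and commutes with $\mathcal A_{rs}$, so it vanishes. The same holds for $A\in\mathcal A_r$. Therefore
$$BB'\in\mathcal Z\cap\mathcal A_q\cap\mathcal A_r. \tag{A1}$$

Choose a maximal family of nonzero operators $\operatorname{sgn}B\in\mathcal A_{qr}$ with orthogonal supports, and let $b\in\mathcal A_{qr}$ be their sum. If $b^2\ne I$, then some $(I-b^2)B\in\mathcal A_{qr}$ is nonzero, and its sign extends the family. So $b$ is a self-adjoint unitary. By Eq. (A1), $\mathcal A_{qr}\subseteq\mathcal Zb$ for any such unitary.

Choose such unitaries $b_r\in\mathcal A_{1r}$ for $r\ge2$. They anticommute pairwise, and rule 2 gives
$$\mathcal A_{1r}\subseteq\mathcal Zb_r,\qquad\mathcal A_{rs}\subseteq\mathcal Z\,ib_rb_s. \tag{A2}$$

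*One-qubit couplings.* Let $A\in\mathcal A_q$ and let $b\in\mathcal A_{qr}$ be a self-adjoint unitary. The part of $A$ that commutes with $b$ is $\frac12\{A,b\}b$. Since $\{A,b\}\in\mathcal A_{qr}$, Eq. (A1) places this part in $\mathcal Z\cap\mathcal A_q$. The remaining part lies in $\mathcal A_q$ and anticommutes with $b$.

Elements of $\mathcal A_1$ commute with each $ib_rb_s$. So one that anticommutes with some $b_r$ anticommutes with all of them. Let $\Xi$ be the space of these elements. For $A,A'\in\Xi$, the operator $\{A,A'\}\in\mathcal A_1$ commutes with $b_2$, so it is central. If $A\in\mathcal A_r$ anticommutes with $b_r$, then Eq. (3) gives $iAb_r\in\Xi$. Hence
$$\mathcal A_1\subseteq\mathcal Z+\Xi,\qquad\mathcal A_r\subseteq\mathcal Z+ib_r\Xi. \tag{A3}$$

*Majorana operators.* Append one qubit to the environment and define
$$\eta_1=I\otimes X,\qquad\eta_r=b_r\otimes Y,\qquad\xi_A=A\otimes Y\quad(A\in\Xi).$$
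These satisfy the relations of Definition 2. In the sector $Z=-1$ of the appended qubit,
$$i\eta_1\eta_r=b_r,\qquad i\eta_r\eta_s=ib_rb_s,\qquad i\eta_1\xi_A=A,\qquad i\eta_r\xi_A=ib_rA.$$
By Eqs. (A2) and (A3), every term of $V(t)$ is a combination of operators $i\gamma\gamma'$ and $i\gamma\xi$ with central coefficients. This proves Theorem 3. ∎

## Appendix B: Indistinguishable devices at finite pulse spacing

Let $\mathcal U$ be conjugation by $e^{-iJ\delta P}$ and put $\theta=g\delta/3$. We first show that, for any channel $\Lambda$, some device satisfying Eq. (12) applies
$$\Phi=\cos^2\theta\;\mathcal U+\sin^2\theta\;\Lambda \tag{B1}$$
independently in each period.

The environment contains a clock $L^2(\mathbb R)$ with $H_E=-i\partial_x$, initially supported in $(0,\delta/3)$. For each $j\ge0$ it also contains a flag qubit and a work register, both in the state $|0\rangle$. Let $W_j$ be a unitary on the qubits and the $j$th work register that dilates $\Lambda\mathcal U^{-1}$. At clock position $x=j\delta+y$, define
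$$V(x)=\begin{cases}0,&0\le y<\delta/3,\\ 3JP,&\delta/3\le y<2\delta/3,\\ g\big(W_j\otimes|1\rangle\langle0|_j+W_j^\dagger\otimes|0\rangle\langle1|_j\big),&2\delta/3\le y<\delta,\end{cases}$$
and put $V(x)=0$ for $x<0$.

The clock moves at unit speed. Whatever its initial position, it crosses both nonzero windows completely in each period. The first window applies $\mathcal U$. The second applies $W_j$ and flips the fresh flag with probability $\sin^2\theta$. This gives Eq. (B1). We have $\|V\|\le g$, and the flag term has zero mean, so Eq. (12) holds.

For the first device let $\Lambda=\mathcal D$, the completely depolarizing channel. Since $T_\lambda\mathcal DT_\lambda^{-1}=\mathcal D$, the map $\Phi'=T_\lambda\Phi T_\lambda^{-1}$ has the form (B1) with
$$\Lambda'=\mathcal D+\cot^2\theta\,\big(T_\lambda\mathcal UT_\lambda^{-1}-\mathcal U\big).$$
The bracket has at most eight nonzero Pauli transfer entries, none involving the identity. Each has magnitude at most $2J\delta(\lambda^{-1}-1)$. Since $\cot\theta\le1/\theta$, the entries of $\Lambda'-\mathcal D$ have total magnitude at most
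$$\frac{9}{g^2\delta^2}\cdot16J\delta\,(\lambda^{-1}-1)=1.$$
The Choi matrix of $\Lambda'$ is proportional to $I+\sum(\Lambda'-\mathcal D)_{Q'Q}\,Q'\otimes Q^{\mathsf T}$, which is therefore positive semidefinite. So $\Lambda'$ is a channel and defines the second device.

Finally, $T_\lambda$ commutes with single-qubit gates and $T_\lambda\Phi=\Phi'T_\lambda$. The readout noise of the first device can thus be moved through any pulse sequence to the preparation, which turns it into the second device. This proves Theorem 4(b). ∎

## References

[1] E. Nielsen et al., Gate set tomography, Quantum **5**, 557 (2021).

[2] H.-Y. Huang, S. T. Flammia and J. Preskill, Foundations for learning from noisy quantum experiments, arXiv:2204.13691.

[3] S. Chen, Y. Liu, M. Otten, A. Seif, B. Fefferman and L. Jiang, The learnability of Pauli noise, Nat. Commun. **14**, 52 (2023).

[4] S. Chen, Z. Zhang, L. Jiang and S. T. Flammia, Efficient self-consistent learning of gate set Pauli noise, arXiv:2410.03906.

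[5] Z. Xu, G. Liu and S. Chen, SPAM-robust learnability of quantum dynamics, arXiv:2611.05561.

[6] S. T. Flammia, S. D. Sinha and Y. Tong, Gauge freedom and efficient algorithms for Lindbladian learning, arXiv:2609.35265.

[7] J. Lin, J. J. Wallman, I. Hincks and R. Laflamme, Phys. Rev. Research **3**, 033285 (2021).

[8] E. van den Berg, Z. K. Minev, A. Kandala and K. Temme, Nat. Phys. **19**, 1116 (2023).

[9] M. Malekakhlagh, E. H. Chen, L. C. G. Govia and A. Seif, Symmetries of Pauli noise from Lindbladian dynamics, arXiv:2607.02481.

[10] D. Burgarth and K. Yuasa, Quantum system identification, Phys. Rev. Lett. **108**, 080502 (2012).

[11] F. Albertini and D. D'Alessandro, Linear Algebra Appl. **394**, 237 (2005).

[12] M. Owari, K. Maruyama, T. Takui and G. Kato, Phys. Rev. A **91**, 012343 (2015).

[13] L. M. Norris, G. A. Paz-Silva and L. Viola, Phys. Rev. Lett. **116**, 150503 (2016).

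[14] M. Q. Khan, W. Dong, L. M. Norris and L. Viola, Phys. Rev. Applied **22**, 024074 (2024).

[15] J. A. Montañà-López, A. Elben, J. Choi and R. Trivedi, Efficiently learning non-Markovian noise in many-body quantum simulators, arXiv:2511.16772.

[16] S. Milz, F. A. Pollock and K. Modi, Phys. Rev. A **98**, 012108 (2018).

[17] L. Viola, E. Knill and S. Lloyd, Phys. Rev. Lett. **82**, 2417 (1999).

[18] H.-Y. Huang, Y. Tong, D. Fang and Y. Su, Phys. Rev. Lett. **130**, 200403 (2023).

[19] P. Wang, C. Chen, X. Peng, J. Wrachtrup and R.-B. Liu, Phys. Rev. Lett. **123**, 050603 (2019).

[20] G. Kato, M. Owari and K. Maruyama, Hilbert space structure induced by quantum probes, arXiv:1803.11128.

[21] M. J. Bremner, J. L. Dodd, M. A. Nielsen and D. Bacon, Phys. Rev. A **69**, 012313 (2004).

[22] H. Yao and D.-H. Lee, Phys. Rev. Lett. **107**, 087205 (2011).

[23] O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 2*, 2nd ed. (Springer, 1997).
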